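# When the matching bound is tight: the maximum directed cut problem on sparse random digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin and Zwick bound the maximum directed cut of a digraph by the maximum fractional independent set of its line graph. This linear programming bound can be computed by bipartite matching, and it may be off by a factor approaching two. We determine when it is tight on the random digraph $D(n,c/n)$, for constant $c$. There is a sharp threshold at $c^*=2.185\ldots$. For $c<c^*$, a very simple linear time algorithm finds a maximum directed cut with high probability. We give an explicit formula for the asymptotic size of this cut, and show that twice its distance from the bound has a Poisson limit law. For $c>c^*$, the bound exceeds the optimum, with high probability, by an amount linear in $n$. Near the threshold this amount is of order $(c-c^*)^2n$. As far as we know, exact linear time algorithms for these instances were available only up to $c=\frac12$, where the giant component appears.

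## 1 Introduction

In the MAX DI-CUT problem we are given a directed graph $G$, and we seek a partition $(S,T)$ of its vertices with as many edges as possible going from $S$ to $T$. Halperin and Zwick [HZ01] observe that this maximum, $opt(G)$, is the independence number of the line graph $L(G)$. Two edges are adjacent in $L(G)$ when the head of one is the tail of the other. They also show that the value $z^*(G)$ of the standard linear programming relaxation is the fractional independence number of $L(G)$, so it can be found by bipartite matching. We always have $\frac12z^*(G)\le opt(G)\le z^*(G)$, and the bound is exact on bipartite digraphs.

We ask how many random edges a digraph can have before this bound stops being tight. Let $D(n,c/n)$ be the digraph on $n$ vertices in which each possible edge is present independently with probability $c/n$, where $c>0$ is fixed.

Random instances of MAX CUT and MAX DI-CUT are known to be easy while the underlying graph is subcritical. Scott and Sorkin [SS06] solve every binary MAX 2-CSP, including MAX DI-CUT, in linear expected time when the underlying random graph has average degree at most 1. In our model this means $c\le\frac12$. Coppersmith *et al.* [CGHS04] show that at the same point the number of edges missed by a maximum undirected cut changes from bounded to linear.

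For directed cuts the transition comes much later. Let $I_0$ and $I_1$ be the modified Bessel functions, let $s^*=2.744\ldots$ be the positive root of $(s-1)I_0(s)+sI_1(s)=e^s$, and let

$$c^*=\frac{s^*}{1+e^{-s^*}I_0(s^*)}=2.185\ldots$$

This corresponds to an average degree of about 4.37. We prove the following for $G=D(n,c/n)$.

- If $c<c^*$, a linear time algorithm finds a maximum directed cut with high probability, and $2(z^*(G)-opt(G))$ converges in distribution to a Poisson variable with an explicit mean (Theorem 6.2).
- If $c\le c^*$, then $opt(G)/n$ converges in probability to $cp\,(p+e^{-2cp}I_1(2cp))$, where $p$ solves $2p=1+e^{-2cp}I_0(2cp)$. We also find the limit of $z^*(G)/n$ for every $c$ (Theorem 7.3).
- If $c>c^*$, then with high probability $z^*(G)-opt(G)$ is linear in $n$. For $c$ in a bounded range it lies between two constant multiples of $(c-c^*)^2n$ (Theorem 7.3).

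For example, when $c=2$ a maximum directed cut contains about 53.2% of the edges, and the bound is exactly right with limiting probability about 0.65. Unlike the algorithm of [SS06], ours relies on the edge directions being random, and it may report failure with probability $o(1)$.

The model for these results is the leaf removal algorithm of Karp and Sipser [KS81], with its threshold at average degree $e$. Below that threshold only disjoint cycles survive (Aronson *et al.* [AFP98]). Using the cavity method, Takabe and Hukushima [TH16] argue that the vertex cover relaxation fails at the same point. These results do not apply to $L(G)$, which is full of complete bipartite subgraphs.

Our reduction rule is a standard persistency test from pseudo-Boolean optimization (see Boros and Hammer [BH02]). We analyze it by warning propagation [MM09], and obtain limits from fixed point equations as in Gamarnik *et al.* [GNS06]. The dual of the relaxation is a fractional $b$-matching problem, so the method of Salez [Sal11] offers another route to the limit of $z^*(G)/n$.

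The gap above $c^*$ cannot be read off from local structure, since random bipartite digraphs have the same local structure and no gap. We obtain it by interpolation, in the spirit of [FL03, BGT13], along a path fitted to the fixed point equations (compare [BM19]). In place of the usual convexity argument we use the bounds supplied by warning propagation.

## 2 Preliminaries

Digraphs have no loops but may have parallel edges. Distances, paths, cycles and trees refer to the underlying undirected multigraph, so two edges with the same ends form a cycle. We write $d_{in}(v)$ and $d_{out}(v)$ for the degrees of $v$. For $G=(V,A)$ let

$$f(x)=\sum_{(u,v)\in A}\min\{x_u,1-x_v\}.$$

Then $opt(G)$ and $z^*(G)$ are the maxima of $f$ over $\{0,1\}^V$ and $[0,1]^V$, respectively. The value 1 stands for $S$.

For the interpolation we also allow *stubs*. An out-stub at $v$ is an edge leaving $v$ whose other end is permanently in $T$. It contributes $x_v$ to $f$. An in-stub at $v$ is an edge entering $v$ whose other end is permanently in $S$. It contributes $1-x_v$. Stubs are counted in the degrees.

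Let $\mathrm{Po}(a)$ denote a Poisson variable with mean $a$. In the random digraph $G(t,h)$ on $n$ vertices, each ordered pair of distinct vertices carries $\mathrm{Po}(t/n)$ edges, and each vertex has $\mathrm{Po}(h)$ stubs of each kind, all independently. We can couple $G(c,0)$ and $D(n,c/n)$ so that they differ in $O(1)$ edges on average. One edge changes $opt$ and $z^*$ by at most 1, so on $D(n,c/n)$ both have variance $O(n)$, by the Efron–Stein inequality.

We use the following standard facts (see [JŁR00, Hof24]). Let $\mathcal T(t,h)$ be the branching process in which each vertex has, independently, $\mathrm{Po}(t)$ children joined by outgoing edges, $\mathrm{Po}(t)$ children joined by incoming edges, and $\mathrm{Po}(h)$ stubs of each kind.

1. For fixed $k$, the empirical distribution of the balls of radius $k$ in $G(t,h)$ converges in probability to the law of $\mathcal T(t,h)$ cut at depth $k$. In the limit, the two ends of a random edge carry independent copies of this tree. The same holds for $D(n,c/n)$, with $\mathcal T(c,0)$.
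2. In $D(n,c/n)$, the numbers of cycles of fixed lengths $\ell\ge3$ converge jointly to independent Poisson variables with means $(2c)^\ell/(2\ell)$. In the limit the edge directions on these cycles are independent and uniform. To any fixed depth, their vertices carry disjoint independent copies of $\mathcal T(c,0)$.

We write *whp* for "with probability tending to 1 as $n\to\infty$".

## 3 A very simple exact algorithm

Algorithm PEEL, given in Figure 1, grows two disjoint sets $S$ and $T$. We let $e_S(v)$ and $e_T(v)$ be the numbers of edges at $v$, in either direction, whose other end is in $S$ and in $T$, respectively. By maintaining these counters we can run the algorithm in linear time.

> **ALGORITHM PEEL:**
>
> **Input:** A directed graph $G=(V,A)$.
> **Output:** A maximum directed cut of $G$, or "fail".
>
> 1. Let $S\leftarrow\emptyset$, $T\leftarrow\emptyset$.
> 2. As long as possible, apply one of these rules to some $v\notin S\cup T$:
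>
>    (a) $e_T(v)\ge d_{in}(v)\ \Longrightarrow\ S\leftarrow S\cup\{v\}$
>
>    (b) $e_S(v)\ge d_{out}(v)\ \Longrightarrow\ T\leftarrow T\cup\{v\}$
> 3. Let $U\leftarrow V-(S\cup T)$. If $G[U]$ is not a disjoint union of cycles, output "fail".
> 4. Go around each cycle of $G[U]$, adding its vertices alternately to $S$ and to $T$. Output $(S,T)$.

Figure 1: A linear time algorithm for the MAX DI-CUT problem.

Everything below holds for every order of rule applications. We call $U$ the *core*. A vertex $v\in U$ satisfies $e_T(v)\le d_{in}(v)-1$ and $e_S(v)\le d_{out}(v)-1$ at the end of step 2. Hence $G[U]$ has minimum degree at least 2, and both inequalities are tight at its vertices of degree 2.

**Lemma 3.1** *Let $G$ be a digraph, possibly with stubs. After any sequence of rule applications, $f$ has a maximizer over $\{0,1\}^V$, and also one over $[0,1]^V$, that equals 1 on $S$ and 0 on $T$.*

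**Proof:** Take a maximizer that agrees with the current sets, and suppose that rule (a) is applied to $v$. Raise $x_v$ to 1, say by $\epsilon$. Each edge from $v$ to $T$ gains $\epsilon$. Each edge entering $v$ from outside $T$ loses at most $\epsilon$, and no other edge loses anything. The condition $e_T(v)\ge d_{in}(v)$ says that there are at least as many edges of the first kind as of the second. Rule (b) is symmetric. ■

**Theorem 3.2** *Let $G$ have no stubs. If* PEEL *does not fail, then it outputs a maximum directed cut, and $2(z^*(G)-opt(G))$ is the number of odd cycles in $G[U]$.*

**Proof:** As $\min\{x_u,1-x_v\}=x_u-(x_u+x_v-1)^+$, we have

$$f(x)=\sum_v d_{out}(v)x_v-\sum_{(u,v)\in A}(x_u+x_v-1)^+ .$$

By Lemma 3.1 we may fix $x$ outside $U$ as in step 2. Each $v\in U$ has $d_{out}(v)-e_S(v)=1$. Up to an additive constant, $f$ therefore becomes

$$\sum_{v\in U}x_v-\sum_{uv\in G[U]}(x_u+x_v-1)^+=\frac12\sum_{uv\in G[U]}\bigl(1-|x_u+x_v-1|\bigr).$$

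On a cycle of length $\ell$ the fractional maximum is $\ell/2$. The integral maximum is $\lfloor\ell/2\rfloor$, and step 4 attains it. ■

## 4 Predicting the algorithm

**Definition 4.1 (Messages)** *At each time $k\ge0$, a vertex $v$ sends along each incident edge $e$ that is not a stub a message $\mu_k(v,e)\in\{\mathsf S,\mathsf T,*\}$. We say that $e$* brings *this message to its other end. Out-stubs always bring $\mathsf T$, and in-stubs always bring $\mathsf S$. Initially $\mu_0(v,e)=*$. We set $\mu_{k+1}(v,e)=\mathsf S$ if at least $d_{in}(v)$ edges other than $e$ bring $\mathsf T$ to $v$ at time $k$. We set $\mu_{k+1}(v,e)=\mathsf T$ if at least $d_{out}(v)$ of them bring $\mathsf S$. Otherwise $\mu_{k+1}(v,e)=*$.*

The two cases exclude each other, as there are only $d_{in}(v)+d_{out}(v)-1$ other edges. By induction, a message that differs from $*$ never changes.

**Lemma 4.2** *Let $G$ have no stubs, and fix a time $k$.*

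*(i) If $v\in U$, then at most $d_{in}(v)-1$ edges bring $\mathsf T$ to $v$, and at most $d_{out}(v)-1$ bring $\mathsf S$.*

*(ii) Let $C$ be a cycle. Suppose that at every vertex $v$ of $C$, exactly $d_{in}(v)-1$ of the edges outside $C$ bring $\mathsf T$, and exactly $d_{out}(v)-1$ of them bring $\mathsf S$. Then $C$ lies in $U$.*

**Proof:** We prove two claims about an edge $e$ joining $v$ and $w$, by induction on $k$.

1. If $\mu_k(v,e)=\mathsf S$ and step 2 puts $v$ in $T$, then $w$ was decided before $v$. The same holds with the two sides exchanged.
2. If $\mu_k(v,e)\ne*$, then $v\notin U$.

Let $\mu_k(v,e)=\mathsf S$, and let $F$ be a set of $d_{in}(v)$ edges, other than $e$, that bring $\mathsf T$ to $v$ at time $k-1$. By induction, while $v$ is undecided no edge of $F$ has its other end in $S$. So rule (b) can be applied to $v$ only if all the $d_{out}(v)$ edges outside $F$, including $e$, have their other end in $S$. This proves the first claim. If $v\in U$, then by induction the other ends of the edges of $F$ all reach $T$, and rule (a) applies to $v$. This contradiction proves the second claim.

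By the two claims, an edge that brings $\mathsf S$ or $\mathsf T$ to a core vertex has its other end in the corresponding set. This gives (i).

For (ii), suppose that $v$ is the first vertex of $C$ to be decided. By the first claim, at that moment only edges outside $C$ that bring $\mathsf T$ can count in $e_T(v)$, and only those that bring $\mathsf S$ can count in $e_S(v)$. So neither rule applies. ■

Fix $k\ge1$. A vertex $v$ is *regular* if the ball of radius $k$ around it is a tree. Its *out-label* is then the message it would send at time $k$ along a new edge leaving it. Its *in-label* is the message it would send along a new edge entering it. Both labels of an irregular vertex are $*$.

Call an edge at $v$ *sure* if it leaves $v$ and brings $\mathsf T$, or enters $v$ and brings $\mathsf S$. Call it *possible* if it is sure or brings $*$. Let $a^-$ and $a^+$ count the sure and the possible outgoing edges at time $k-1$. Let $b^-$ and $b^+$ count the incoming ones. For a regular vertex,

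$$
\begin{aligned}
&\text{the out-label is }\mathsf S\iff a^-\ge b^+, &&\text{and it is }\mathsf T\iff a^+<b^-,\\
&\text{the in-label is }\mathsf T\iff b^-\ge a^+, &&\text{and it is }\mathsf S\iff b^+<a^- .
\end{aligned}\tag{4.1}
$$

Let $\phi$ be either $opt$ or $z^*$. We let $\phi^+(u)$, $\phi^-(v)$ and $\phi(u,v)$ be the increases in $\phi(G)$ caused by adding an out-stub at $u$, an in-stub at $v$, and an edge $(u,v)$, respectively. We put $\phi(u,u)=0$. These numbers lie in $[0,1]$, and

$$\phi(u,v)\le\min\{\phi^+(u),\phi^-(v)\}.\tag{4.2}$$

**Lemma 4.3** *Let $u$ and $v$ be at distance more than $k$.*

*(i) If the out-label of $u$ is $\mathsf S$, then $\phi^+(u)=1$ and $\phi(u,v)=\phi^-(v)$. If it is $\mathsf T$, then $\phi^+(u)=0$.*

*(ii) If the in-label of $v$ is $\mathsf T$, then $\phi^-(v)=1$ and $\phi(u,v)=\phi^+(u)$. If it is $\mathsf S$, then $\phi^-(v)=0$.*

**Proof:** Suppose that the out-label of $u$ is $\mathsf S$. Working from the bottom up in the tree around $u$, the messages that justify this label give a sequence of rule applications that puts $u$ in $S$. The sequence remains valid if we add the edge $(u,v)$, or an in-stub at $v$. By Lemma 3.1 we may take $x_u=1$ in $G$ and in both modified graphs. The first fact gives $\phi^+(u)=1$. The second gives $\phi(u,v)=\phi^-(v)$, as the two modified objectives agree when $x_u=1$.

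If the out-label is $\mathsf T$, then a sequence of rule applications puts $u$ in $T$ after an out-stub is added at $u$. So the stub gains nothing. Part (ii) is symmetric. ■

Now consider the root of $\mathcal T(t,h)$. Let $q_k$ be the probability that its out-label is $\mathsf S$, and let $p_k$ be the probability that its out-label is not $\mathsf T$. By symmetry, its in-label is $\mathsf T$ with probability $q_k$, and is not $\mathsf S$ with probability $p_k$. By (4.1), the pairs $(p_k,q_k)$ are obtained from $(p_0,q_0)=(1,0)$ by iterating the right hand sides of

$$p=\Pr[X\ge Y],\qquad q=\Pr[X\le Y],\qquad X=\mathrm{Po}(h+tp),\quad Y=\mathrm{Po}(h+tq),\tag{4.3}$$

where $X$ and $Y$ are independent.

The iteration is monotone, so $p_k$ decreases and $q_k$ increases to a solution $(p,q)$ of (4.3). We call it the *extremal* solution, since by induction every solution $(p',q')$ has $p'\le p$ and $q'\ge q$. As $(q,p)$ is also a solution, we have $p\ge q>0$.

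## 5 The threshold

Write the means of $X$ and $Y$ as $s(1+\delta)/2$ and $s(1-\delta)/2$, where $0\le\delta\le1$, and put $\omega=1-\delta^2$. Define

$$\pi(s,\omega)=\Pr[X=Y]=e^{-s}I_0(s\sqrt\omega),\qquad W(s,\omega)=\int_0^s\pi(\tau,\omega)\,d\tau,\qquad H=W-1-\pi .$$

These functions are smooth. Using subscripts for partial derivatives, we have $\pi_s<0$, $\pi_\omega>0$ and $H_s=\pi-\pi_s>0$ for $s>0$.

Clearly $\Pr[X\ge Y]+\Pr[X\le Y]=1+\pi$. We also have $\Pr[X\ge Y]-\Pr[X\le Y]=\delta W$. Indeed, the derivative of the left hand side with respect to $s$ is

$$\delta\pi-\tfrac{1-\delta}2\Pr[X-Y=1]+\tfrac{1+\delta}2\Pr[X-Y=-1],$$

and the last two terms cancel. Thus, for $t>0$, the solutions of (4.3) with $p\ge q$ correspond to the solutions $(s,\omega)$ of

$$s=2h+t(1+\pi),\qquad \delta\,(s-tW)=0,\tag{5.1}$$

through $p,q=\frac12(1+\pi\pm\delta W)$.

Differentiation shows that $W(s,1)=se^{-s}(I_0(s)+I_1(s))$. Hence $s^*$ is the unique root of $H(s,1)=0$. As $I_0(\frac52)<3.3$, $I_1(\frac52)<2.6$ and $e^{5/2}>12$, we have $s^*>\frac52$.

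**Lemma 5.1** *If $s\ge\frac52$ and $0\le\omega\le1$, then $H_\omega(s,\omega)>0$.*

**Proof:** Let $N=X+Y$ and $\beta_j=4^{-j}\binom{2j}j$. Then

$$\pi=\sum_j\beta_j\omega^j\Pr[N=2j],\qquad W=\sum_j\beta_j\omega^j\Pr[N>2j].$$

Put $g_0=0$ and $g_j=j\beta_j\omega^{j-1}$ for $j\ge1$. Then $H_\omega=E[\psi(N)]$, where $\psi(m)$ equals $\sum_{j<m/2}g_j$, minus $g_{m/2}$ if $m$ is even.

We have $g_1=\frac12$ and $g_{j+1}=\omega\frac{2j+1}{2j}g_j$. So $g_j\le g_{j-1}+g_{j-2}$ for $j\ge3$, and $\psi(m)\ge0$ for $m\ge6$. Keeping only the terms with $m\le5$ gives

$$\frac{H_\omega}{\Pr[N=2]}\ \ge\ -\frac12+\frac s6+\frac{s^2}{12}\Bigl(\frac12-\frac{3\omega}4\Bigr)+\frac{s^3}{60}\Bigl(\frac12+\frac{3\omega}4\Bigr).$$

The right hand side is linear in $\omega$. It equals $(s^3+5s^2+20s-60)/120$ at $\omega=0$, and $(s^3-s^2+8s-24)/48$ at $\omega=1$. Both are positive for $s\ge\frac52$. ■

For $0<\omega\le1$, the function $H(\cdot,\omega)$ increases from $-2$ to a positive, possibly infinite, limit. So it has a unique root $\sigma(\omega)$. By Lemma 5.1, $\sigma(\omega)\ge s^*$ and $\sigma'(\omega)<0$. As $H(s,0)=-2e^{-s}<0$, we have $\sigma(\omega)\to\infty$ as $\omega\to0$. It follows that

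$$\hat c(\omega)=\frac{\sigma(\omega)}{1+\pi(\sigma(\omega),\omega)}$$

has a negative derivative, and maps $(0,1]$ onto $[c^*,\infty)$.

By (5.1), a solution with $p>q$ at $(t,h)=(c,0)$ is the same as a value $\omega<1$ with $\hat c(\omega)=c$. Hence *the extremal solution at $(c,0)$ has $p=q$ if and only if $c\le c^*$.* In that case $2p=1+e^{-2cp}I_0(2cp)$, and we put

$$\rho_j=\Pr[X-Y=j]=e^{-2cp}I_j(2cp),\qquad\lambda_\pm=c(\rho_0\pm\rho_1).$$

Here $c=s/(1+\pi(s,1))$, which increases with $s$, and $\lambda_+=cW/s=W/(1+\pi)$. If $c<c^*$, then $s<s^*$ and $H(s,1)<0$. Therefore

$$\lambda_+<1\quad\text{for }c<c^*,\qquad\lambda_+=1\quad\text{for }c=c^*.\tag{5.2}$$

**Lemma 5.2** *Let $t>0$ and $h\ge0$. A solution $(s,\omega)$ of (5.1) with $tW(s,\omega)\le s$ is the extremal one.*

**Proof:** Otherwise the extremal solution $(s',\omega')$ has a smaller ratio $(h+tq)/(h+tp)$. So $0<\omega'<\omega$, and $s'=tW(s',\omega')$.

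The function $s-t\pi(s,\omega)$ increases with $s$ and decreases with $\omega$. It equals $2h+t$ at both points, so $s'<s$. Also $tH(s',\omega')=2h\ge0$, so $s'\ge s^*$. By Lemma 5.1, $H(s',\omega')<H(s,\omega)$. But $tH(s,\omega)\le s-t(1+\pi(s,\omega))=2h$, a contradiction. ■

The next lemma supplies the path along which we interpolate. Write $\Delta=p-q$.

**Lemma 5.3** *For every $c>0$ there is a continuous function $h:[0,c]\to[0,\infty)$ with $h(c)=0$ and the following properties. The extremal solution $(p,q)$ at $(t,h(t))$ is continuous in $t$, and smooth except at one point at most. Moreover,*

$$h'(t)=-\frac{p+q}2 .$$

*If $c\le c^*$, then $\Delta=0$ throughout. If $c^*<c\le C$, then $\int_0^c\Delta^2\,dt$ lies between two positive multiples of $(c-c^*)^2$, with constants depending only on $C$. In this case $t\ge1$ and $2h\le3C$ wherever $\Delta>0$.*

**Proof:** If $c\le c^*$, keep $p=q$ fixed and let $h(t)=(c-t)p$. Then $s$ is constant, and $tW\le cW\le s$ by (5.2). So Lemma 5.2 applies.

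Let $c>c^*$, and let $\hat c(\omega_0)=c$. Starting from $s=\sigma(\omega_0)$, increase $\omega$ from $\omega_0$ and follow

$$\frac{ds}{d\omega}=\frac{t\pi_\omega}{1-t\pi_s},\qquad\text{where}\quad t=\frac sW,\quad h=\frac{s-t(1+\pi)}2 .$$

Equations (5.1) hold along this curve, and $ds=t\,d\pi$. Hence $2\,dh=-(1+\pi)\,dt=-(p+q)\,dt$. Furthermore,

$$s\,d(1/t)=dW-\frac{ds}t=dH=H_s\,ds+H_\omega\,d\omega .\tag{5.3}$$

As $s$ increases, it stays above $s^*$. By Lemma 5.1 and (5.3), $t$ strictly decreases, and so $h$ increases from 0. Since $t\le c$ and $ds=t\,d\pi$, we have $s\le\sigma(\omega_0)+c\le3c$. The curve therefore extends to $\omega=1$, where $p=q$.

From that point, keep $p=q$ and $s$ fixed, and decrease $t$ to 0 with $h'=-p$. On both parts of the curve $tW\le s$, so Lemma 5.2 applies.

On the first part $2h\le s\le3C$, and $t\ge1$ because $W\le s$. This part lies in the compact set $s^*\le s\le3C$, $0\le\omega\le1$. There $W$ and, by (5.3), $-dt/d\omega$ lie between positive constants. As $\Delta^2=(1-\omega)W^2$, the integral has order $(1-\omega_0)^2$. Finally, $1-\omega_0$ has order $c-c^*$, because $\hat c$ has a continuous negative derivative. ■

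## 6 Below the threshold

In this section $c<c^*$ and $G=D(n,c/n)$. Let $L=\lceil\log^2n\rceil$. We show that paths in the core are exponentially unlikely, and then count the structures that would make PEEL fail, as Chvátal and Reed [CR92] count bicycles.

**Lemma 6.1** *There are constants $K$ and $\lambda<1$, and an event $\mathcal E$ that holds whp, with the following property. For $2\le\ell\le L$ and $j\in\{0,1,2\}$, let $N_{\ell,j}$ count the subgraphs of $G[U]$ that consist of a path on $\ell$ vertices and $j$ further edges among these vertices. Then*

$$E[N_{\ell,j}\mathbf 1_{\mathcal E}]\le K\ell^{2j}n^{1-j}\lambda^\ell .$$

**Proof:** By (5.2) we can choose $0<\eta<1$ with $\lambda=c(\rho_0+\rho_1+2\eta)<1$. Let $\epsilon>0$ be small in terms of $\eta$ and $c$. Fix $k$ such that $p_k$ and $q_k$ are within $\epsilon$ of $p$. Let $\mathcal E$ be the event that all degrees are at most $\log n$, and that the frequency of every label is within $\epsilon$ of its probability in $\mathcal T(c,0)$.

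Fix a candidate subgraph $P$, with path $v_1,\dots,v_\ell$. For $1<i<\ell$, let $r_i=\rho_0$ if one path edge enters $v_i$ and the other leaves it, and let $r_i=\rho_1$ otherwise. We claim that

$$\Pr[\,\mathcal E\text{ and }V(P)\subseteq U\mid P\subseteq G\,]\le O(1)\prod_{1<i<\ell}(r_i+\eta).\tag{6.1}$$

Summed over the directions of the path edges, the product gives $2(\rho_0+\rho_1+2\eta)^{\ell-2}$. There are at most $n^\ell\ell^{2j}$ choices of the vertices and the further edges, and $P\subseteq G$ has probability $(c/n)^{\ell-1+j}$. So (6.1) implies the lemma.

Let $G'=G-V(P)$. On $\mathcal E$, deleting $V(P)$ changes only polylogarithmically many labels. So $G'$ has maximum degree at most $\log n$, and its label frequencies are within $4\epsilon$ of those given by $p_k=q_k=p$. Condition on any such $G'$.

Call the edges between $V(P)$ and $G'$ *attachments*. The *prediction* of an attachment is a label, in $G'$, of the vertex where it lands. We use the out-label if the attachment leaves that vertex, and the in-label otherwise. Let $E_i$ be the event that at most $d_{in}(v_i)-1$ attachments at $v_i$ are predicted $\mathsf T$, and at most $d_{out}(v_i)-1$ are predicted $\mathsf S$. Here the degrees count only the attachments and the two path edges.

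With probability $1-O(\epsilon)$, no attachment at $v_i$ is predicted $*$. In that case $E_i$ says that the number of sure outgoing attachments, minus the number of sure incoming ones, is one less than the number of path edges entering $v_i$. These two numbers are independent binomial variables with means $cp+O(\epsilon)$. For small $\epsilon$ and large $n$, therefore,

$$\Pr[E_i]\le r_i+\eta/2 .$$

An attachment is *crowded* if another one lands within distance $k$ of it in $G'$. If it is not crowded, and its prediction is not $*$, then it really brings its prediction at time $k$. Call $v_i$ *spoiled* if it has a crowded attachment, or a non-path edge to a vertex of $P$. By Lemma 4.2(i), $E_i$ holds for every interior vertex $v_i\in U$ that is not spoiled.

Expose the attachments of $v_1,v_2,\dots$ one at a time. Call an attachment *late* if it lands within distance $2k$ of an earlier one, and let $Z$ be the number of late attachments. A crowded attachment that is not late is within distance $k$ of a late one. Two attachments that are not late cannot be within distance $k$ of the same one. So at most $2Z$ attachments are crowded.

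Let $Z'$ count the edges within $V(P)$ that are not in $P$, and put $\theta=\eta/4$. At most $4+2Z+2Z'$ vertices are spoiled, so

$$\mathbf 1[V(P)\subseteq U]\ \le\ \theta^{-4-2Z-2Z'}\prod_{1<i<\ell}(\mathbf 1_{E_i}+\theta).$$

The variable $Z'$ is independent of the attachments, and $E[\theta^{-2Z'}]\le(1+c\theta^{-2}/n)^{\ell^2}=1+o(1)$.

On $\mathcal E$, each $v_i$ has at most $\log n$ attachments. Insert this restriction for each $i$, and let $Z_i$ count the late attachments at $v_i$. Given the number of attachments and all earlier landing points, each attachment is late with probability at most $(\log n)^{O(1)}/n$. So, conditionally on the attachments of $v_1,\dots,v_{i-1}$, the restricted expectation of $\theta^{-2Z_i}-1$ is $o(1)$. The restricted expectation of $\theta^{-2Z_i}(\mathbf 1_{E_i}+\theta)$ is then at most

$$\Pr[E_i]+\theta+o(1)\le r_i+\eta .$$

The two end vertices contribute factors $1+o(1)$. Multiplying these bounds proves (6.1). ■

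**Theorem 6.2** *Let $0<c<c^*$ be fixed, and let $G=D(n,c/n)$. Then whp the linear time algorithm* PEEL *outputs a maximum directed cut of $G$. Furthermore, $2(z^*(G)-opt(G))$ converges in distribution to a Poisson variable with mean*

$$\xi(c)=\sum_{\ell\ge3,\ \ell\text{ odd}}\frac{\lambda_+^\ell+\lambda_-^\ell}{2\ell}.$$

**Proof:** A connected multigraph of minimum degree at least 2 that is not a cycle contains a theta graph, a figure eight or a dumbbell. Each of these is a path with two further edges. By Lemma 6.1, whp $N_{L,0}=0$ and $\sum_{\ell\le L}N_{\ell,2}=0$. So whp $G[U]$ is a disjoint union of cycles of length less than $L$, and Theorem 3.2 applies.

It remains to count the odd cycles of $G[U]$. The case $j=1$ of Lemma 6.1 shows that there is a cycle longer than $\ell_0$ with probability at most $O(\sum_{\ell>\ell_0}\ell^2\lambda^\ell)+o(1)$. So it suffices to find the joint limit law for cycles of bounded length, and for this we use Fact 2 of Section 2.

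As $p=q$, the probability that some edge hanging from such a cycle brings $*$ to it at time $k$ tends to 0 as first $n$ and then $k$ tend to infinity. When no such edge exists, Lemma 4.2 says that the cycle lies in $U$ if and only if the equalities of part (ii) hold at all its vertices. In the limit these events are independent. As in the previous proof, each has probability $\rho_0$ or $\rho_1$, according to the directions of the two cycle edges.

Averaging over the directions, a cycle of length $\ell$ lies in $U$ with limiting probability

$$2^{-\ell}\operatorname{tr}\begin{pmatrix}\rho_0&\rho_1\\ \rho_1&\rho_0\end{pmatrix}^{\ell}=\frac{\lambda_+^\ell+\lambda_-^\ell}{(2c)^\ell},$$

independently of the other cycles. The numbers of core cycles of the various lengths are thus asymptotically independent Poisson variables with means $(\lambda_+^\ell+\lambda_-^\ell)/(2\ell)$. ■

## 7 The value of the relaxation and its gap

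Let $G=G(t,h)$, and let $(p,q)$ be the extremal solution of (4.3). Let $u$ and $v$ be independent random vertices. For $\phi\in\{opt,z^*\}$ define

$$R_\phi=E[\phi(u,v)]-\frac{p+q}2\,E[\phi^+(u)+\phi^-(v)].$$

This is the rate at which $\phi$ changes when stubs are traded for edges along the curve of Lemma 5.3. In the next two proofs, $o(1)$ denotes a quantity that tends to 0 as first $n\to\infty$ and then $k\to\infty$.

**Lemma 7.1** *Fix $t>0$ and $h\ge0$, and let $\kappa=te^{-2t-2h}$. As $n\to\infty$, for both choices of $\phi$,*

$$-pq-\Delta^2-o(1)\le R_\phi\le-pq+o(1).$$

*Moreover,*

$$R_{opt}\le-pq-\Bigl(\frac\kappa{1+\kappa}\Bigr)^2\Delta^2+o(1).$$

**Proof:** Let $\chi^+(u)$ indicate that the out-label of $u$ is $*$, and let $\chi^-(v)$ indicate that the in-label of $v$ is $*$. Put

$$\alpha=E[\chi^+(u)\phi^+(u)],\qquad Q=E[\chi^+(u)\chi^-(v)\phi(u,v)],\qquad J=\Delta\alpha-Q .$$

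Reversing all edges preserves the law of $G$, so we also have $\alpha=E[\chi^-(v)\phi^-(v)]$.

Given $G$, the vertices $u$ and $v$ are independent, and whp they are regular and far apart. The label frequencies are concentrated. So Lemma 4.3 gives

$$E[\phi^+(u)]=E[\phi^-(v)]=q+\alpha+o(1),\qquad E[\phi(u,v)]=q^2+2q\alpha+Q+o(1).$$

Hence $R_\phi=-pq-J+o(1)$. For the same reasons,

$$J=E\bigl[\chi^+(u)\chi^-(v)\,(\phi^-(v)-\phi(u,v))\bigr]+o(1).\tag{7.1}$$

By (4.2), $J$ lies in $[0,\Delta^2]$ up to $o(1)$. This proves the first assertion.

Now let $\phi=opt$. The increments are then 0 or 1. We have $\phi^+(u)=1$ if and only if some maximum cut has $u\in S$, and $\phi^-(v)=1$ if and only if some maximum cut has $v\in T$. We have $\phi(u,v)=1$ if and only if some maximum cut has both properties.

We bound $J$ from below by looking at vertices whose only edge is an incoming edge that is not a stub. Recall that $E[Ng(N)]=aE[g(N+1)]$ for $N=\mathrm{Po}(a)$. So, for every nonnegative function $F(G,w)$,

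$$\frac1n\sum_wE[F(G,w)]\ \ge\ \frac t{n^2}\sum_{u\ne w}E\bigl[\mathbf 1[w\text{ is isolated in }G]\;F(G+(u,w),w)\bigr].\tag{7.2}$$

The fraction of isolated vertices converges in probability to $\kappa/t$. Suppose that $w$ is isolated in $G$, and that $u$ is regular with out-label $*$. Then the new edge $(u,w)$ brings $*$ to $w$, so $w$ has out-label $*$ in $G+(u,w)$. We apply (7.2) twice.

- Let $F=\chi^+(w)\phi^+(w)$. If $\phi^+(u)=0$ in $G$, then the new edge does not raise the optimum, so some maximum cut of $G+(u,w)$ has $w\in S$. Thus (7.2) gives $\alpha\ge\kappa(\Delta-\alpha)-o(1)$.

- Let $F$ be the average over $v$ of $\chi^+(w)\chi^-(v)(\phi^-(v)-\phi(w,v))$. Suppose that $\phi(u,v)=1$ in $G$, where $v\ne w$ is far from $u$. Then the new edge raises the optimum. So every maximum cut of $G+(u,w)$ has $w\in T$, and one of them has $v\in T$. In the new graph, therefore, $\phi^-(v)-\phi(w,v)=1$, and the in-label of $v$ is unchanged. Thus (7.1) and (7.2) give $J\ge\kappa Q-o(1)$.

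Up to $o(1)$, we now have

$$\Bigl(1+\frac1\kappa\Bigr)J\ \ge\ J+Q\ =\ \Delta\alpha\ \ge\ \frac\kappa{1+\kappa}\,\Delta^2 .$$

This proves the second assertion. ■

Let $(p,q)$ be the extremal solution at $(c,0)$, and let $X$ and $Y$ be as in (4.3). Define

$$\Lambda(c)=c\Bigl(\frac{p^2+q^2}2+p\Pr[Y=X+1]\Bigr).$$

For $c\le c^*$ this equals $cp(p+\rho_1)$.

**Lemma 7.2** *For every $c>0$, $\ \liminf_n E[z^*(G(c,0))]/n\ge\Lambda(c)$.*

**Proof:** Let $y_v$ indicate that the out-label of $v$ is not $\mathsf T$, and let $y'_v$ indicate that its in-label is $\mathsf S$. Put $x_v=(y_v+y'_v)/2$. For every edge $e=(u,v)$,

$$\min\{x_u,1-x_v\}\ge\tfrac12\bigl(y_u(1-y'_v)+y'_u(1-y_v)\bigr).$$

Take $e$ at random, and compute the counts in (4.1) without $e$. As the messages are monotone and $(p_k,q_k)$ converges, the counts at times $k-2$ and $k-1$ agree except with probability $o(1)$.

Let $K_u=a^+-b^-$ at $u$, and let $K_v=b^+-a^-$ at $v$. In the limit these are independent copies of $X-Y$. By (4.1), the edge $e$ is possible at $u$ when $K_v\ge0$, and is possible at $v$ when $K_u\ge0$. So $y_u(1-y'_v)=1$ when both variables are nonnegative, and also when one is nonnegative and the other is $-1$. This has probability $p^2+2p\Pr[Y=X+1]+o(1)$.

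With probability $q^2+o(1)$, we have $a^-\ge b^+$ at $u$ and $b^-\ge a^+$ at $v$. Then $e$ is sure at both ends, and $y'_u(1-y_v)=1$. Summing over the edges proves the lemma. ■

**Theorem 7.3** *Let $c>0$ be fixed, and let $G=D(n,c/n)$.*

*(i) $z^*(G)/n\to\Lambda(c)$ in probability.*

*(ii) If $c\le c^*$, then $opt(G)/n\to cp(p+\rho_1)$ in probability.*

*(iii) For every $C>c^*$ there are $\gamma_1,\gamma_2>0$ such that, if $c^*<c\le C$, then whp*

$$\gamma_1(c-c^*)^2n\ \le\ z^*(G)-opt(G)\ \le\ \gamma_2(c-c^*)^2n .$$

**Proof:** By the coupling and the variance bound of Section 2, it suffices to consider expectations in $G(c,0)$.

Let $M(a,b)$ be the expected maximum of independent Poisson variables $X$ and $Y$ with means $a$ and $b$. Then $M_a=\Pr[X\ge Y]$ and $M_b=\Pr[X\le Y]$. Along the curve of Lemma 5.3, define

$$B(t)=M(h+tp,\,h+tq)-\frac t2(p^2+q^2),\qquad F_\phi(t)=\frac1nE[\phi(G(t,h(t)))].$$

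At $t=0$ there are only stubs, so $F_\phi(0)=M(h(0),h(0))=B(0)$. Also,

$$M(a,b)=E[X;X\ge Y]+E[Y;Y>X]=a\Pr[X+1\ge Y]+b\Pr[Y\ge X],$$

which shows that $B(c)=\Lambda(c)$.

By (4.3), the expression defining $B$ is stationary in $p$ and in $q$. Hence

$$B'(t)=\frac{p^2+q^2}2+h'(t)(p+q)=-pq .$$

On the other hand, $\frac d{da}E[g(\mathrm{Po}(a))]=E[g(\mathrm{Po}(a)+1)-g(\mathrm{Po}(a))]$, which gives $F'_\phi(t)=R_\phi$. Therefore

$$\Lambda(c)-F_\phi(c)=\int_0^c(-pq-R_\phi)\,dt .$$

The integrand is bounded, so we may combine Lemma 7.1 with Fatou's lemma. For $\phi=z^*$ we get $\limsup F_{z^*}(c)\le\Lambda(c)$. Together with Lemma 7.2, this proves (i).

For $\phi=opt$ we get, as $n\to\infty$,

$$\int_0^c\Bigl(\frac\kappa{1+\kappa}\Bigr)^2\Delta^2\,dt-o(1)\ \le\ \Lambda(c)-F_{opt}(c)\ \le\ \int_0^c\Delta^2\,dt+o(1).$$

If $c\le c^*$, both integrals vanish, which proves (ii). If $c^*<c\le C$, then by Lemma 5.3 we have $\kappa\ge e^{-5C}$ wherever $\Delta>0$, and both integrals have order $(c-c^*)^2$. This proves (iii). ■

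## 8 Further results

The threshold is also sharp for the algorithm.

**Theorem 8.1** *If $c>c^*$ is fixed, then whp* PEEL *fails on $D(n,c/n)$.*

**Proof:** For every $\ell_0$, the expected number of cycles of length at most $\ell_0$ is bounded, and there are at most $n/\ell_0$ disjoint longer cycles. So whp every family of disjoint cycles has $o(n)$ members. If PEEL does not fail, Theorem 3.2 then gives $z^*-opt=o(n)$. By Theorem 7.3(iii), this has probability $o(1)$. ■

The first algorithm of [HZ01] is analyzed with a simpler bound. Let $\nu(G)$ be the size of a maximum matching in $L(G)$. This is the largest number of edge disjoint directed paths of length two, closed ones included. A directed cut misses an edge of each such path, so $opt(G)\le|A|-\nu(G)$.

**Theorem 8.2** *Let $G=D(n,c/n)$, with $c>0$ fixed. The probability that $opt(G)=|A|-\nu(G)$ tends to $e^{-\xi(c)}$ if $c<c^*$, and to 0 if $c>c^*$.*

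**Proof:** By Theorems 6.2 and 7.3, it suffices to show that this equality is equivalent to $opt(G)=z^*(G)$. One direction follows from $opt(G)\le z^*(G)\le|A|-\nu(G)$.

The other direction is a standard argument. Suppose that $opt(G)=z^*(G)$, and let $I$ be a maximum independent set of $L(G)$. Suppose that some $F\subseteq A-I$ has fewer than $|F|$ neighbors in $I$. Give weight $\frac12$ to $F$ and to these neighbors, and weight 1 to the rest of $I$. This is a fractional independent set larger than $|I|$, which is impossible. By Hall's theorem, $A-I$ can thus be matched into $I$, and $\nu(G)\ge|A|-opt(G)$. ■

## 9 Concluding remarks

On sparse random digraphs, the matching bound stays tight up to lower order terms until the average degree reaches $2c^*\approx4.37$, and no further. Below that point a linear time algorithm finds the optimum whp, even though the underlying graph has a giant component once the average degree exceeds 1.

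We have not shown that MAX DI-CUT is hard on average for $c>c^*$, only that the relaxation and PEEL both fail there. We also leave open whether $opt(G)/n$ converges for $c>c^*$, and what the order of the gap is at $c=c^*$, where we know only that it is $o(n)$.
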